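\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}
\newcommand{\fa}{\mathfrak{a}}\newcommand{\be}{\boldsymbol{e}}

\begin{document}
\title{The Partition Inequality in Large Samples: Exact Conversion Rates for Algebraic and Generic Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partition inequality says that a divergence does not increase when outcomes are merged. We study its converse in large samples. An experiment is a finite family of strictly positive distributions on a finite set. We ask at what rate independent copies of one experiment can be turned into copies of another by merging outcomes, with no error and no added randomness. For every source with algebraic probabilities, the rate is the infimum of the ratios of explicit additive functionals, provided that the target meets three necessary conditions, and is zero otherwise. The functionals are power sums extending those of Tsallis relative entropy, their analogues at all places of a number field, and congruence functionals. We also determine the rate when the source probabilities satisfy no algebraic relation other than normalization, which is the case for almost every source. The two results cover all sources with two outcomes. Finally, for any real source whose distributions are distinct, we find the rate when a vanishing relative error is allowed.
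\end{abstract}

\section{Introduction}

Divergences are useful in Information Theory because processing the data cannot increase them. The most basic form of this property is the partition inequality, which concerns the merging of outcomes. Vigelis, de Andrade and Cavalcante \cite{VAC} studied it for
\[
D_\varphi(\boldsymbol p\,\|\,\boldsymbol q)=\sum_i\frac{\varphi^{-1}(p_i)-\varphi^{-1}(q_i)}{(\varphi^{-1})'(p_i)},
\]
where $\varphi$ is a deformed exponential. They showed that it holds exactly when $-(\varphi^{-1})'/(\varphi^{-1})''$ is superadditive. If joint convexity on three or more outcomes is also required, only Tsallis relative entropy remains. Many more quantities are thus monotone under merging than under random channels. Which quantities decide whether one pair of distributions can actually be obtained from another by merging?

For random channels, the corresponding order is that of Blackwell \cite{Blackwell}. Mu, Pomatto, Strack and Tamuz \cite{MPST} proved that in large samples it is governed by the R\'enyi divergences, which are monotone functions of the Tsallis relative entropies. Farooq, Fritz, Haapasalo and Tomamichel \cite{FFHT} extended this to finite families. For deterministic maps and a single distribution, Yu and Tan \cite{YuTan} found the rate of conversion with vanishing relative error, and Kuperberg \cite{Kuperberg} solved a related packing problem. Exact simulation of coins and dice from a bounded number of flips was studied in \cite{Feldman,SV}, where the arithmetic of the bias already plays a role. These works do not give the rate of exact deterministic conversion.

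We prove three results for finite families of strictly positive distributions.
\begin{itemize}
\item Theorem~\ref{thm:alg} gives the exact rate for every source with algebraic probabilities, and says when it is positive. No nondegeneracy assumption or catalyst is needed.
\item Theorem~\ref{thm:free} gives the exact rate for sources that satisfy no algebraic relation except normalization. It rests on a criterion for the powers of certain multivariate polynomials to have nonnegative coefficients.
\item Theorem~\ref{thm:approx} gives the rate with vanishing relative error for every source whose distributions are distinct.
\end{itemize}
Below the exact rate a partition exists. Hence, for algebraic sources, no $D_\varphi$ or other quantity satisfying the partition inequality restricts the rate further than the conditions of Theorem~\ref{thm:alg}.

Section~\ref{sec:order} introduces the order and the functionals. The three theorems are proved in Section~\ref{sec:rates}, and Section~\ref{sec:concl} says what is left open.

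\section{The partition order}\label{sec:order}

\subsection{Definitions}

Fix a finite nonempty set $\Theta$. An \emph{experiment} is a list $P=(x_1,\dots,x_d)$ of elements of the ring $\R^\Theta$, called \emph{atoms}, with positive coordinates and sum $1$. Each coordinate gives a probability distribution, called a \emph{row}. For instance, a pair $(\boldsymbol p,\boldsymbol q)$ has atoms $x_i=(p_i,q_i)$. The source $P$ and the target $Q=(y_1,\dots,y_{d'})$ always have $d,d'\ge2$.

We write $P\succeq Q$, and call $Q$ a \emph{coarsening} of $P$, if the $y_j$ are the sums of the $x_i$ over the blocks of a partition. The atoms of a product of experiments are the products of their atoms. The \emph{exact conversion rate} is
\[
\rho(P,Q)=\sup\{m/n:\ P^n\succeq Q^m,\ m\ge0,\ n\ge1\}.
\]
By taking products and discarding factors, $P^n\succeq Q^{\lfloor rn\rfloor}$ for each $0\le r<\rho(P,Q)$ and all large $n$.

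A \emph{form} is a homogeneous polynomial in $X=(X_1,\dots,X_d)$. Inequalities between polynomials or power series, and their absolute values, are meant coefficientwise. Put $E=X_1+\dots+X_d$. Then $P^n\succeq Q$ if and only if there are forms $F_j\in\N[X]$ of degree $n$ with
\begin{equation}\label{eq:forms}
F_j(x)=y_j,\qquad \textstyle\sum_jF_j=E^n.
\end{equation}

For a nonnegative vector $T$, let $|T|=\sum T_i$ and $H(T)=\sum T_i\log(|T|/T_i)$. The function $H$ is concave and homogeneous, hence superadditive. A nonnegative integer vector $T$ is a \emph{type} of length $|T|$. The number $N_T$ of words of that type satisfies $(|T|+1)^{-d}e^{H(T)}\le N_T\le e^{H(T)}$. We denote unit vectors by $\be_i$ and the Kullback--Leibler divergence by $D$. We often use
\begin{equation}\label{eq:gibbs}
\max_{|t|=1}\Bigl[H(t)+\sum_it_i\log c_i\Bigr]=\log\sum_ic_i,
\end{equation}
where the maximum is attained only at $t\propto c$.

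\subsection{Families of functionals}

Suppose that $P$ is \emph{algebraic}, meaning that all its probabilities are algebraic numbers. Put $R=\Z[x_1,\dots,x_d]$ and $K=\Q[x_1,\dots,x_d]$. The algebra $K$ is reduced and finite-dimensional, so it is a product of number fields. Its elements with no zero coordinate are invertible.

A \emph{place} $v$ is a place of one of these fields, with completion $K_v$. We normalize $|\cdot|_v$ to extend the usual or the $\ell$-adic absolute value of $\Q$, and regard it as a function on $K$. Let $\Sigma$ be the set of homomorphisms $\sigma\colon K\to\R$ with all $\sigma(x_i)>0$, identified with the corresponding real places. It contains the coordinate projections. The distributions $p_\sigma=(\sigma(x_i))_i$ are distinct. For archimedean $v$,
\[
G_v:=\textstyle\sum_i|x_i|_v\ge1,\quad\text{with equality if and only if }v\in\Sigma.
\]
For finite $v$, let $\|x\|_v=\max_i|x_i|_v\ge1$, and let $A_v$ be the set of indices attaining the maximum.

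Let $\fa_i$ be the ideal of $R$ generated by the $x_l$ with $l\ne i$. It contains a nonzero integer, and $x_i\equiv1$ modulo $\fa_i$. Thus $R/\fa_i\cong\Z/B_i\Z$ for some $B_i\ge1$. We call $i$ \emph{singular} if $B_i>1$. For example, every unfair coin with rational bias has a singular outcome.

If $A_v=\{i\}$, then $|x_i|_v=1$, so $|\cdot|_v\le1$ on $R$ and $|\cdot|_v<1$ on $\fa_i$, and $i$ is singular. Conversely, let $i$ be singular. A maximal ideal containing $\fa_i$ contains a prime number and the kernel of the projection to one factor of $K$. A valuation ring of that factor dominating the resulting local ring gives a finite place with $A_v=\{i\}$.

We call $Q$ \emph{admissible} if
\begin{enumerate}
\item all $y_j$ belong to $R$;
\item $q_\sigma=(\sigma(y_j))_j$ is strictly positive for each $\sigma\in\Sigma$;
\item for each singular $i$, all atoms but one, denoted $y_{j(i)}$, belong to $\fa_i$.
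\end{enumerate}
The source is admissible, and so are products and coarsenings of admissible experiments.

For $b\in[0,\infty)^\Sigma$ put $\pi_b(y)=\prod_\sigma\sigma(y)^{b_\sigma}$. Let $\mathcal M$ consist of the following functionals on admissible experiments:
\begin{align}
M(Q)&=-\log\textstyle\sum_j\pi_b(y_j),&&|b|\ge1;\tag{I}\\
M(Q)&=\log\textstyle\sum_j|y_j|_v^a/\pi_b(y_j),&&a\ge0,\text{ with }a\le1+|b|\text{ if $v$ is archimedean};\tag{II}\\
M(Q)&=\textstyle\sum_{j\ne j(i)}\gamma(y_j+\fa_i^2),&&i\text{ singular}.\tag{III}
\end{align}
In (III), $\gamma$ is any nonnegative subadditive function on the finite group $\fa_i/\fa_i^2$ with $\gamma(0)=0$. Such functions are familiar from Gomory's work on integer programming \cite{Gomory}. The sums $\sum p_i^\alpha q_i^{1-\alpha}$ of Tsallis relative entropy occur in (I) for $0<\alpha<1$ and in (II) for $\alpha>1$.

\begin{prop}\label{prop:mono}
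Each $M\in\mathcal M$ is nonnegative, is additive on products, and satisfies the partition inequality.
\end{prop}
\begin{IEEEproof}
Additivity is clear in (I) and (II). In (III) it follows from $y_{j(i)}\equiv1$ modulo $\fa_i$. The partition inequality in (III) follows from the assumptions on $\gamma$.

For $b\ne0$ the geometric mean $\pi_{b/|b|}$ is superadditive. Hence so is $\pi_b$ when $|b|\ge1$, which settles (I). In (II) we need $|y|_v^a/\pi_b(y)$ to be subadditive. For finite $v$, use the ultrametric inequality and the monotonicity of $\pi_b$. For archimedean $v$, the case $b=0$ is clear. Otherwise the function is $u^{1+|b|}w^{-|b|}$, where $u=|y|_v^{a/(1+|b|)}$ is subadditive and $w=\pi_{b/|b|}(y)$ is superadditive. This expression is sublinear in $(u,w)$, increasing in $u$ and decreasing in $w$, which gives the claim.

Merging all outcomes shows that $M\ge0$.
\end{IEEEproof}

\begin{lem}\label{lem:pos}
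If $Q$ is admissible, there is $C$ such that $M(Q)\le CM(P)$ for all $M\in\mathcal M$.
\end{lem}
\begin{IEEEproof}
Constants $c,C>0$ depend only on $P$ and $Q$. In (III), each $y_j\in\fa_i$ is congruent to a sum in which every $x_l$, $l\ne i$, occurs fewer than $B_i$ times.

Consider (II) with $v$ finite. For the finitely many $v$ with $\|x\|_v>1$ we have $|A_v|\ge2$, so $M(P)\ge c(1+a+|b|)$, while $M(Q)\le C(1+a+|b|)$. If $\|x\|_v=1$, let $\beta$ be the second largest of the $|x_i|_v$, counted with multiplicity. Then $M(P)\ge\log(1+\beta^a)+c|b|$, and admissibility gives $M(Q)\le\log(1+d'\beta^a)+C|b|$.

For archimedean $v$, inserting $\tau=(|x_i|_v/G_v)_i$ in \eqref{eq:gibbs} gives
\[
M(P)\ge(1+|b|-a)H(\tau)+a\log G_v+\textstyle\sum_\sigma b_\sigma D(\tau\|p_\sigma).
\]
If $v\notin\Sigma$, this is at least $c(1+|b|)$, and $M(Q)\le C(1+|b|)$. If $v=\sigma$, it is at least $cu$ with $u=1+|b|-a+\sum_{\sigma'\ne\sigma}b_{\sigma'}$, and the $j$th summand in (II) is at most $\sigma(y_j)e^{Cu}$.

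In (I), let $b_\sigma$ be the largest coordinate of $b$, and put $u=|b|-1+\sum_{\sigma'\ne\sigma}b_{\sigma'}$. Then $\pi_b(y_j)\ge\sigma(y_j)e^{-Cu}$, so $M(Q)\le Cu$. Since the $p_{\sigma'}$ are distinct, \eqref{eq:gibbs} gives
\[
M(P)\ge c(|b|-1)+\min_t\sum_{\sigma'}\frac{b_{\sigma'}}{|b|}D(t\|p_{\sigma'})\ge c'u.
\]
\end{IEEEproof}

\section{Conversion rates}\label{sec:rates}

\subsection{Algebraic sources}

\begin{thm}\label{thm:alg}
Let $P$ be algebraic. If $Q$ is not admissible, then $\rho(P,Q)=0$. If $Q$ is admissible, then
\[
\rho(P,Q)=\inf\Bigl\{\frac{M(P)}{M(Q)}:\ M\in\mathcal M,\ M(Q)>0\Bigr\}>0.
\]
\end{thm}

The first assertion holds because every coarsening of $P^n$ is admissible. Proposition~\ref{prop:mono} gives the upper bound, and Lemma~\ref{lem:pos} shows that the infimum, which we call $r_1$, is positive. It remains to construct partitions, and this takes five lemmas.

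Fix a rational $r\in(0,r_1)$ and put $\eta=1-r/r_1$, so that $(1-\eta)M(P)\ge rM(Q)$ for all $M\in\mathcal M$. Let $n$ be large, with $m=rn$ an integer. Source words of length $n$ are called \emph{items}, and target words of length $m$ are called \emph{bins}. The \emph{value} of an item of type $T$ is $x^T=\prod x_i^{T_i}$, and that of a bin of type $S$ is $y^S$. We write $A\lesssim B$ if $A\le n^CB$ for a constant $C$.

For nonnegative real vectors $S$ and $T$, define
\begin{gather*}
\lambda_v(T)=\textstyle\sum T_i\log|x_i|_v,\qquad\lambda'_v(S)=\sum S_j\log|y_j|_v,\\
h=H(T)-H(S),\qquad\Delta_v=\lambda'_v(S)-\lambda_v(T),\qquad W=\min\{h,\ \min_{\sigma\in\Sigma}\Delta_\sigma\}.
\end{gather*}
Roughly, $e^W$ is the largest number of items of type $T$ that can be put in every bin of type $S$.

\begin{lem}\label{lem:types}
Let $s$ and $t$ range over nonnegative vectors with $|s|=r$ and $|t|=1$, and evaluate $h,\Delta_v,W$ at $(s,t)$.
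\begin{enumerate}
\item[(i)] If $t$ is none of the $p_\sigma$, some $s$ has $\Delta_\sigma>\max(0,h)$ for all $\sigma$.
\item[(ii)] Given $s$ and $\sigma$, some $t$ has $\Delta_\sigma>0$ and $\Delta_{\sigma'}>\Delta_\sigma$ for all $\sigma'\ne\sigma$. If $s\ne rq_\sigma$, we can also have $h>\Delta_\sigma$. If $s=rq_\sigma$, we can take $t=p_\sigma$.
\item[(iii)] Let $v$ be archimedean, or finite with $|A_v|\ge2$. There is $c_v>0$ such that, for each $s$, some $t$ has $W\ge c_v$ and, respectively, $\Delta_v\le W$ or $\Delta_v\le0$.
\item[(iv)] If $A_v=\{i\}$ and $s\ne r\be_{j(i)}$, some $t$ has $W>0>\Delta_v$.
\item[(v)] If $i$ is singular, then $\Delta_\sigma(r\be_{j(i)},\be_i)>0$ for all $\sigma$.
\item[(vi)] If $v$ is finite, then $\lambda'_v(s)\le(1-\eta)\log\|x\|_v$ for all $s$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
By the separation theorem, finitely many continuous concave functions on a compact convex set are simultaneously nonnegative somewhere, provided that every combination with positive coefficients has a nonnegative maximum.

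Put $t'=(1-\eta)t$, and apply this to $\Delta_\sigma$ and $\Delta_\sigma-h$, evaluated at $(s,t')$, as functions of $s$. Up to scale, a combination is $\sum b_\sigma\Delta_\sigma-h$ with $|b|\ge1$. By \eqref{eq:gibbs}, its maximum is at least $(1-\eta)M(P)-rM(Q)\ge0$, with $M$ as in (I). Passing from $t'$ to $t$ adds $\eta H(t)$ to $h$, and adds $-\eta\lambda_\sigma(t)>\eta H(t)$ to $\Delta_\sigma$. This proves (i).

Now fix $s$ and $v$, and let $t'$ vary with $|t'|=1-\eta$. Use the functions $h,\Delta_\sigma,-\Delta_v$ if $v$ is finite, and $h,\Delta_\sigma,h-\Delta_v,\Delta_\sigma-\Delta_v$ otherwise. Up to scale, a combination is $h+\sum b_\sigma\Delta_\sigma-a\Delta_v$ with $(a,b)$ as in (II), and again its maximum is nonnegative. Thus at some $(s,t')$,
\begin{equation}\label{eq:weak}
W\ge0,\qquad\Delta_v\le0\ \ (v\text{ finite}),\qquad\Delta_v\le W\ \ (v\text{ archimedean}).
\end{equation}
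This gives (vi). For a distribution $\tau$, passing to $t=t'+\eta\tau$ raises $h$ and $W$ by at least $\eta H(\tau)$, and changes each $\Delta_{v'}$ by $-\eta\lambda_{v'}(\tau)$. For (iii), take $\tau_i=|x_i|_v/G_v$ if $v$ is archimedean, and take $\tau$ uniform on $A_v$ if $v$ is finite.

For (ii), take $v=\sigma$ and $\tau=p_\sigma$. We obtain the first two inequalities, together with
\[
0\le h-\Delta_\sigma=rD(s/r\|q_\sigma)-D(t\|p_\sigma).
\]
If $s=rq_\sigma$, this forces $t=p_\sigma$. Otherwise a small move of $t$ towards $p_\sigma$, if needed, makes it strict.

Let $A_v=\{i\}$ and $\tau=\be_i$, so that all $\Delta_\sigma>0$. If $s=r\be_{j(i)}$, then $\lambda'_v(s)=0$, and \eqref{eq:weak} forces $t=\be_i$. This proves (v). For (iv), if $t\ne\be_i$, then $H(t)>H(t')$, so $h>0$, and a small move towards $\be_i$ gives $\Delta_v<0$. If $t=\be_i$, then $\Delta_v=\lambda'_v(s)<0$ and $H(s)=0$, and a small move away from $\be_i$ gives $h>0$.
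\end{IEEEproof}

The next lemma treats nearly constant words, which are too scarce for the method of types. It is the only step that uses (III).

\begin{lem}\label{lem:corner}
Let $i$ be singular, let $\kappa>0$ be small, and put $k=\lfloor\kappa n\rfloor$. For large $n$, the items with at most $6k$ letters different from $i$ can be distributed among the bins with at most $2k$ letters different from $j(i)$ as follows. The value of each such bin is congruent to the total value it receives, modulo $\fa_i^{2k}$ for the bin $j(i)\cdots j(i)$, and modulo $\fa_i^{6k}$ for the others.
\end{lem}
\begin{IEEEproof}
Write $\fa=\fa_i$ and $B=B_i$, and let $l$ range over the indices other than $i$. Let $\mathcal C$ be the set of matrices $(c_{jl})$ with entries in $\{0,\dots,B-1\}$ such that $y_j\equiv\sum_lc_{jl}x_l$ modulo $\fa^2$ for all $j\ne j(i)$. For weights $\omega_l\ge0$, the function
\[
\gamma(z)=\min\Bigl\{\sum\omega_lc_l:\ c_l\in\N,\ \sum c_lx_l\equiv z \bmod\fa^2\Bigr\}
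\]
is subadditive, and $\gamma(x_l)\le\omega_l$. Thus (III) gives $r_1\min_{\mathcal C}\sum_{j,l}\omega_lc_{jl}\le\sum_l\omega_l$. By the minimax theorem, some convex combination of matrices in $\mathcal C$ has all column sums at most $1/r_1$. We can therefore choose $c^{(1)},\dots,c^{(m)}\in\mathcal C$ with $\sum_{u,j}c^{(u)}_{jl}\le(1-\eta)n+O(1)$ for each $l$.

In $R/\fa^{6k}$ the elements $x_i$ and $y_{j(i)}$ are units. Put $\xi_l=x_l/x_i$. Expanding digit by digit, each element of $\fa^t$ is a polynomial in $\xi$ with coefficients in $\{0,\dots,B-1\}$ and no terms of degree below $t$. Hence there are polynomials $\Phi_0$ and $\Phi_{uj}$ with such coefficients satisfying
\[
\Phi_0(\xi)=y_{j(i)}^m/x_i^n,\qquad\Phi_{uj}(\xi)=y_j/y_{j(i)}.
\]
Here $\Phi_0(0)=1$ and $\Phi_{u,j(i)}=1$, and for other $j$ the polynomial $\Phi_{uj}$ is $\sum_lc^{(u)}_{jl}X_l$ plus terms of higher degree. To each of our bins $j_1\cdots j_m$ other than $j(i)\cdots j(i)$, give the items listed by the terms of degree at most $6k$ in $\Phi_0\prod_u\Phi_{uj_u}$, padded with the letter $i$. This gives the congruence modulo $\fa^{6k}$.

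We check that enough items exist. Put $Z=\sum_lX_l$ and $\vartheta=1-\eta/2$. The total demand is at most
\[
\Phi_0\prod_u\sum_j\Phi_{uj}\le\exp\Bigl(\vartheta nZ+Cn\sum_{t\ge2}Z^t\Bigr)\le(1-AZ)^{-\vartheta n/A},
\]
for large constants $C$ and $A$ independent of $\kappa$. The coefficient of $Z^t$ on the right is $\prod_{0\le u<t}(\vartheta n+Au)/t!$, which is at most $\binom nt$ when $(A+1)t\le\eta n/2$. The supply is $(1+Z)^n$, so it suffices if $\kappa$ is small.

Give the remaining items to the bin $j(i)\cdots j(i)$. Its congruence follows because the values of all our items, and those of all our bins, sum to $1$ modulo $\fa^{2k}$.
\end{IEEEproof}

Let $\Lambda_n$ be the $\Z$-span of the $x^T$ with $|T|=n$. Since $\sum x_i=1$, these groups increase with $n$, and their union is $R$.

\begin{lem}\label{lem:local}
There are an integer $L$, a constant $C_0$ and a finite set $V$ of finite places such that $\Lambda=\Lambda_L$ spans $K$ over $\Q$, and the following hold for every $n$.
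\begin{enumerate}
\item[(a)] If $z\in R$ and $C_0|z|_v\le\|x\|_v^n$ for all $v\in V$ with $\|x\|_v>1$, then $z\in\Lambda_{n+L}$.
\item[(b)] Let $\Omega$ be a nonempty set of types of length $n$. An element $z\in\Lambda_{n+L}$ lies in $\sum_{T\in\Omega}x^T\Lambda$ if, for each $v\in V$,
\begin{equation}\label{eq:star}
\text{some $T\in\Omega$ is supported in $A_v$ or satisfies }|x^T|_v\ge C_0|z|_v.
\end{equation}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Membership in a lattice can be checked after tensoring with each $\Z_\ell$. Choose $L_0$ such that $\Lambda_{L_0}$ spans $K$. For all but finitely many $\ell$, the lattice $\Lambda_{L_0}\otimes\Z_\ell$ is the ring of integers of $K\otimes\Q_\ell$, and the $x_i$ are units in it. At these primes there is nothing to check once $L\ge L_0$. Let $V$ consist of the places over the other primes, and fix one such prime $\ell$.

Put $x_0=1\in\Lambda_1$. Sort the places over $\ell$ by the set $A\subset\{0,\dots,d\}$ of indices maximizing $|x_i|_v$. Then $A\setminus\{0\}=A_v$, and $0\in A$ if and only if $\|x\|_v=1$. Write $K\otimes\Q_\ell=\prod_AK_A$ accordingly. Let $x_A\in K_A$ be the component of $x_{\min A}$, and put $O_A=\Z_\ell[x_0/x_A,\dots,x_d/x_A]\subset K_A$. This is a finitely generated $\Z_\ell$-module. In it, $x_i/x_A$ is a unit if $i\in A$, and has powers tending to zero otherwise. We claim that for all large $L$,
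\begin{equation}\label{eq:split}
\Lambda_L\otimes\Z_\ell=\textstyle\prod_Ax_A^LO_A.
\end{equation}

The inclusion from left to right is clear. Choose $N$ with $(x_i/x_A)^N\in\ell O_A$ whenever $i\notin A$. For large $L$, the submodule $(\prod_{i\in A}x_i^N)\Lambda_{L-N|A|}\otimes\Z_\ell$ projects onto $x_A^LO_A$. It projects into $\ell x_{A'}^LO_{A'}$ unless $A'\supset A$. By descending induction on $A$, the left side of \eqref{eq:split} generates the right side modulo $\ell$. Nakayama's lemma proves the claim.

Fix a large $L$. Choose $C_0$ so that, for each $v\in V$, every $u\in K_v$ with $|u|_v\le1/C_0$ lies in the open set $\Lambda\otimes\Z_\ell$. In (a), the $A$-component of $z$ lies in $x_A^{n+L}O_A$. If $0\in A$ this holds because $z\in R$, and otherwise it holds by the choice of $C_0$. In (b), if some $T\in\Omega$ is supported in $A$, then by \eqref{eq:split} the $A$-component of $z$ lies in $x^T\Lambda\otimes\Z_\ell$. If not, each of its $v$-components lies in such a module by \eqref{eq:star}.
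\end{IEEEproof}

Next we control the size of the coefficients. Put $\|z\|_\infty=\max|z|_v$ over the archimedean places. Call two types \emph{adjacent} if their $\ell_1$-distance is at most $2$.

\begin{lem}\label{lem:carry}
There is a constant $C$ with the following property. Let $\mathcal U$ be a finite connected set of types, with a marked element $U_v$ for each archimedean $v$. Every $z\in\sum_{U\in\mathcal U}x^U\Lambda$ can be written as $z=\sum_Ux^U\xi_U+\sum_vx^{U_v}\zeta_v$, where $\xi_U,\zeta_v\in\Lambda$ and
\[
\|\xi_U\|_\infty\le C,\qquad\|\zeta_v\|_\infty\le\frac{|z|_v+C\sum_U|x^U|_v}{|x^{U_v}|_v}.
\]
\end{lem}
\begin{IEEEproof}
The group $\Lambda$ is a lattice in the product of the archimedean $K_v$. Split each coefficient of $z$ into lattice elements, one for each $v$, at bounded distance from the subspace $K_v$. We treat the parts belonging to each $v$ separately.

Choose an integer $N\ge1$ with $Nx^{U-U'}\Lambda\subset\Lambda$ for adjacent $U,U'$. Take a spanning tree of $\mathcal U$ rooted at $U_v$, and work from the leaves. At a vertex $U$ with parent $U'$ and current coefficient $c$, let $c'\in N\Lambda$ be nearest to the projection of $c$ on $K_v$. Leave $c-c'$ at $U$, and add $x^{U-U'}c'$ to the coefficient at $U'$.

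The element passed on is at bounded distance from $K_v$, whatever happened earlier. The tree has bounded degree, so every $c$ is at bounded distance from $K_v$, and every $c-c'$ is bounded. The root ends with a coefficient $\zeta_v$ that is bounded at all other archimedean places. Applying $|\cdot|_v$ to the resulting expression for $z$ bounds $|\zeta_v|_v$.
\end{IEEEproof}

The last lemma shows that the second equation in \eqref{eq:forms} need only hold approximately.

\begin{lem}\label{lem:absorb}
There is $L_1$ such that the following holds for each $\delta>0$ and all large $n$. If forms $F_j\in\N[X]$ of degree $n$ have the atoms of an experiment $Q'$ as their values at $x$, and $|\sum F_j-E^n|\le e^{-\delta n}E^n$, then $P^{n+L_1}\succeq Q'$.
\end{lem}
\begin{IEEEproof}
Let $I\subset\Z[X]$ be the ideal generated by the forms vanishing at $x$. Put $F=\sum F_j-E^n=\sum c_TX^T\in I$. Since $c_T$ is an integer, $c_T\ne0$ implies $H(T)\ge\delta n$.

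\emph{Division over $\R$.} Given a homomorphism $\chi\colon K\to\CC$ with place $v$, put $Y_i=X_i/\chi(x_i)$. Let $T^*$ be a type of length $n$ nearest to $(n|x_i|_v/G_v)_i$. As $F$ vanishes at $\chi(x)$,
\[
F=\textstyle\sum_Tc_T\chi(x^T)(Y^T-Y^{T^*}).
\]
Telescope each difference along a path of types of length $n$ that stays at bounded distance from the segment $[T,T^*]$. By concavity and \eqref{eq:gibbs}, on this path $H$ is at least a positive multiple of $n$, and $H+\lambda_v\ge H(T)+\lambda_v(T)-O(\log n)$. Therefore $F=\sum_{a,b}\phi_{ab}(Y_a-Y_b)$, where each multiplier $\phi$ satisfies, for a fixed $\delta'>0$,
\begin{equation}\label{eq:mult}
|\phi|\lesssim e^{-\delta n}E^{n-1},\qquad H(U)\ge\delta'n\ \text{ for all monomials $X^U$ of }\phi.
\end{equation}

Fix a large $L_2$ such that $I$ is generated in degrees at most $L_2+1$. By interpolation, choose complex forms $\omega_\chi$ of degree $L_2$ that sum to $E^{L_2}$, with $\omega_\chi$ vanishing at $\chi'(x)$ for $\chi'\ne\chi$. Each $\omega_\chi(Y_a-Y_b)$ vanishes at all the points $\chi'(x)$. It is thus a complex combination of a fixed $\Z$-basis $(f_l)$ of the part of $I$ of degree $L_2+1$. Summing over $\chi$ and taking real parts gives
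\begin{equation}\label{eq:div}
FE^{L_2}=\textstyle\sum_l\phi_lf_l,
\end{equation}
with real forms $\phi_l$ satisfying \eqref{eq:mult}.

\emph{Rounding.} Let $J$ be the ideal generated by the $X_aX_b$ with $a\ne b$. For large $n$, the monomials of $F$ and of the $\phi_l$ lie in any prescribed power of $J$. The Artin--Rees lemma \cite[Ch.~10]{AM} gives $I\cap J^N\subset IJ^2$ for some $N$. Hence \eqref{eq:div} also has a solution in integer forms from $J^2$.

The graded $\Z[X]$-module of relations $\sum\psi_lf_l=0$ with $\psi_l\in J^2$ is finitely generated. Our two solutions differ by a real combination of monomial multiples of its generators. Round the coefficients of this combination. We obtain an integer solution of \eqref{eq:div} in $J^2$ whose coefficients differ from those of the $\phi_l$ by $O(1)$.

\emph{Exchanges.} Let $L_1\ge L_2+3$ exceed all coefficients of the $|f_l|$. Multiply the integer solution by $E^{L_1-L_2}$, and expand it into terms $\pm f_lX^UX^{U'}$, with $X^U\in J^2$, $|U|=n-1$ and $|U'|=L_1-L_2$. Remove a generator of $J$ from $X^U$, leaving a monomial in $J$, and multiply that monomial by three variables taken from $X^{U'}$. The term becomes $X^Tg$, where $|T|=n$, $X^T\in J$, and $g\in I\cap J$ has degree $L_1$ and coefficients of size at most $L_1$.

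Every monomial of degree $L_1$ in $J$ has coefficient at least $L_1$ in $E^{L_1}$, so $E^{L_1}-g\ge0$. Likewise $N_T\ge n$. Hence a given $T$ occurs in at most $O(1)+n^{O(1)}e^{-\delta n}N_T\le N_T/2$ terms, whereas $X^T$ occurs at least $N_T/2$ times in $\sum F_j$. For each term, we may thus replace a different summand $X^TE^{L_1}$ of the forms $F_jE^{L_1}$ by $X^T(E^{L_1}-g)$. The new forms are nonnegative, keep their values at $x$, and sum to $E^{n+L_1}$.
\end{IEEEproof}

\begin{rem}
Matching source types with target types follows \cite{YuTan}. Identity \eqref{eq:split} is a local form of the classical fact that high powers of a lattice are invertible \cite{DTZ}. Reserving material to repair an approximate solution is the idea behind the absorbing method in combinatorics.
\end{rem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alg}]
Fix $\epsilon>0$. We take $\kappa$ small, then $\delta$ small depending on $\kappa$, and then $n$ large. Put $k=\lfloor\kappa n\rfloor$ and $n'=\lceil\epsilon n\rceil$.

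\emph{Classes of types.} An item type $T$ is \emph{$\sigma$-typical} if $\|T/n-p_\sigma\|_1<\kappa$. A bin type $S$ is $\sigma$-typical if $\|S/n-rq_\sigma\|_1<\kappa$. We say that $T$ is in \emph{corner $i$} if $n-T_i\le6k$. These classes of item types are disjoint. The remaining item types are \emph{ordinary}, and they satisfy $H(T)\ge n-\max T_i>6k$.

By compactness, the strict inequalities in Lemma~\ref{lem:types}(i), (ii) and (iv) can be met with a uniform margin when the given vector is at distance at least $\kappa$ from the exceptional points. After scaling by $n$ and rounding to types, we may take this margin to be $6\delta n$. In (iii), for $v$ archimedean or in $V$, we get $W\ge6\delta n$. The other inequality there holds up to $O(\log n)$ for archimedean $v$, and up to $O(1)$ for finite $v$.

By (ii) and continuity, all $\sigma$-typical $S$ and $T$ satisfy
\begin{equation}\label{eq:typ}
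\sigma(y^S)N_T\ge e^{6\delta n},\qquad\Delta_{\sigma'}\ge\Delta_\sigma+6\delta n\quad(\sigma'\ne\sigma).
\end{equation}
The $\sigma$-typical items have total $\sigma$-probability at least $1-e^{-6\delta n}$, and so do the $\sigma$-typical bins.

\emph{Budgets.} Number the bins of each type $S$ by $\nu=1,\dots,N_S$. To such a bin attach the concave function
\[
w(T)=\min\{H(T)-\log\nu,\ \min_\sigma\Delta_\sigma(S,T)\}\ge W(S,T).
\]
Summing a harmonic series gives
\begin{equation}\label{eq:supply}
\textstyle\sum_{\text{bins}}e^{w(T)}\lesssim N_T.
\end{equation}
Let $\Omega$ be the set of types of length $n$ at $\ell_\infty$-distance less than $1$ from the convex set $\{T\ge0:|T|=n,\ w(T)\ge2\delta n\}$. It is nonempty by (iii), and $e^{w}\gtrsim e^{2\delta n}$ on it. It is also connected, because the types near a given point form a nonempty connected set, and being near a given type is an open condition.

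For singular $i$, the \emph{hosts} of corner $i$ are the bins in Lemma~\ref{lem:corner}. For nonsingular $i$, fix an $s$ given by (i) for $t=\be_i$, and let the only host be the first bin of a type nearest to $ns$. By (i), (v) and continuity, there is $c_0>0$, independent of $\kappa$, such that every host of corner $i$ satisfies
\begin{equation}\label{eq:host}
\Delta_\sigma(S,T)\ge c_0n\quad\text{for all $\sigma$, whenever }n-T_i\le10k.
\end{equation}
A host has $\log\nu\le2k\log(ed'm/2k)$, while $H(T)\ge t\log(n/t)$ for $t=n-T_i$. Its set $\Omega$ therefore contains all $T$ with $4k\le n-T_i\le10k$. If $\nu=1$, it contains all $T$ with $k\le n-T_i\le10k$.

\emph{Approximate filling.} We fill the bins in four steps, ignoring for the moment how many items are available. Let $y$ denote the value of the bin in question.
\begin{enumerate}
\item Give all items of corner $i$ to its hosts, using Lemma~\ref{lem:corner} if $i$ is singular.
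\item Give each bin a \emph{reserve} of $\lfloor e^{w(T)-\delta n}\rfloor$ items of every type $T\in\Omega$. Let $y'$ be $y$ minus the value of the reserve. Then $0\le1-\sigma(y')/\sigma(y)\lesssim e^{-\delta n}$ for all $\sigma$.
\item For each ordinary $T$, take $S$ from (i). Spread $N_T$ items of type $T$ evenly over the first $\min\{N_S,\lfloor e^{-3\delta n}N_T\rfloor\}$ bins of type $S$.
\item Do the following for each $\sigma$. A $\sigma$-typical bin receives $\lfloor\sigma(y')N_T\rfloor$ items of every $\sigma$-typical type $T$. Any other bin receives $\lfloor\sigma(y')/\sigma(x^T)\rfloor$ items of the type $T$ given by (ii).
\end{enumerate}
Let $F$ be the form of degree $n$ that lists the contents of a bin, and put $z=y-F(x)$.

Step 4 for $\sigma$ supplies the mass $\sigma(y')$ up to a relative error $O(e^{-6\delta n})$. By (ii) and \eqref{eq:typ}, it supplies $\lesssim e^{-6\delta n}\sigma'(y)$ at each $\sigma'\ne\sigma$. Step 3 puts $\lesssim\max(e^h,e^{3\delta n})$ items of a type in a bin, so by (i) it supplies $\lesssim e^{-3\delta n}\sigma(y)$. Step 1 obeys the same bound by \eqref{eq:host}, since the number of corner items has an exponent tending to zero with $\kappa$. Thus
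\begin{equation}\label{eq:err}
|\sigma(z)|\lesssim e^{-3\delta n}\sigma(y)\qquad(\sigma\in\Sigma).
\end{equation}

Suppose that Step 3 or 4 puts $u$ items of type $T$ in a bin. Then $u\gtrsim e^{3\delta n}$, $\nu u\lesssim N_T$, and $u\lesssim e^{\Delta_\sigma}$ for all $\sigma$. For typical types we use here $\nu\sigma(y)\le1$ and $N_T\sigma(x^T)\le1$. It follows that $u\lesssim e^{w(T)}$ and $T\in\Omega$.

Steps 1 and 3 use exactly $N_T$ items of each corner or ordinary type. In Step 4, the $\sigma$-typical bins use $N_T$ items of each $\sigma$-typical type, up to a relative error $\lesssim e^{-\delta n}$. By \eqref{eq:supply} and (ii), all other uses of any type total $\lesssim e^{-\delta n}N_T$. Hence
\begin{equation}\label{eq:use}
\bigl|\textstyle\sum_{\text{bins}}F-E^n\bigr|\lesssim e^{-\delta n}E^n.
\end{equation}

\emph{Divisibility of the error.} We claim that $z\in\sum_{T\in\Omega}x^T\Lambda$. The items from Steps 2--4 lie in this group because $1\in\Lambda$. It remains to treat $y$ minus the corner items of the bin. This element lies in $\Lambda_{n+L}$ by Lemmas~\ref{lem:types}(vi) and~\ref{lem:local}(a). We verify \eqref{eq:star} for each $v\in V$. By the ultrametric inequality, we may do so separately for the summands below.

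If $|A_v|\ge2$, then $y$ satisfies \eqref{eq:star}. Indeed, take $T$ from (iii), and change its letters outside $A_v$, one at a time, into letters of $A_v$. After boundedly many changes one of the two alternatives holds, and the type is still in $\Omega$.

If $A_v\ne\{i\}$, every item of corner $i$ in the bin satisfies \eqref{eq:star}. Let $T$ be its type, and choose $l\in A_v\setminus\{i\}$. Use the type $(n-4k)\be_i+4k\be_l$ if $i\in A_v$, and $T+4k(\be_l-\be_i)$ if $i\notin A_v$.

Finally, let $A_v=\{i\}$. If the bin is not a host of corner $i$, then $y$ satisfies \eqref{eq:star} by (iv). If it is a host, let $\beta=|x_l|_v<1$ be maximal over $l\ne i$. By Lemma~\ref{lem:corner}, $y$ minus the items of corner $i$ has absolute value at most $\beta^{6k}$, or at most $\beta^{2k}$ for the bin $j(i)\cdots j(i)$. Use $(n-t)\be_i+t\be_l$, with $t=4k$ or $t=k$ respectively. The claim follows.

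\emph{Exact filling.} For each archimedean $v$, let $T_v\in\Omega$ maximize $e^{w(T)}|x^T|_v$, and call the maximum $\Xi_v$. Choose a type $T'_v$ of length $n'$ with $N_{T'_v}|x^{T'_v}|_v\gtrsim G_v^{n'}$. Let $\mathcal U$ consist of $\Omega$ and, for each $v$, an increasing path from $T_v$ to $U_v=T_v+T'_v$. We claim that
\begin{equation}\label{eq:size}
|z|_v+\textstyle\sum_{U\in\mathcal U}|x^U|_v\lesssim e^{-2\delta n}\,\Xi_vG_v^{n'}.
\end{equation}
The sum obeys this bound because each $U$ is $T+U'$ with $T\in\Omega$ and $|U'|\le n'$. By (iii), $|y|_v\lesssim\Xi_v$. For $v\in\Sigma$, the bound on $z$ now follows from \eqref{eq:err}. For $v\notin\Sigma$, the items from Steps 2--4 contribute $\lesssim\Xi_v$. The corner items contribute at most $e^{\kappa'n}\Xi_v$, where $\kappa'\to0$ as $\kappa\to0$, since their types are within $O(k)$ of $\Omega$. As $G_v>1$, and $\kappa$ and $\delta$ were chosen after $\epsilon$, we get \eqref{eq:size}.

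Lemma~\ref{lem:carry} now represents $z$ with bounded $\xi_U$ and with $\|\zeta_v\|_\infty\lesssim e^{w(T_v)-2\delta n}N_{T'_v}$. Each $\xi\in\Lambda$ is the value of an integer form of degree $L$ with coefficients $O(\|\xi\|_\infty)$. Substitute these forms, and multiply each term by the power of $E$ that brings its degree to $n+n'+L$. Since $X^{U'}E^{n'-|U'|}\le E^{n'}$ and $N_{T'_v}X^{T'_v}\le E^{n'}$, we obtain an integer form $Z$ with
\[
Z(x)=z,\qquad|Z|\lesssim\textstyle\sum_{T\in\Omega}e^{w(T)-2\delta n}X^TE^{n'+L}.
\]
Because of the reserve, $FE^{n'+L}+Z$ has nonnegative coefficients, and its value is exactly $y$. By \eqref{eq:supply} and \eqref{eq:use}, the sum of these forms over all bins differs from $E^{n+n'+L}$ by $\lesssim e^{-\delta n}E^{n+n'+L}$. Lemma~\ref{lem:absorb} gives $P^{n+n'+L+L_1}\succeq Q^m$. Hence $\rho(P,Q)\ge r/(1+\epsilon)$, and we let $\epsilon\to0$ and $r\to r_1$.
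\end{IEEEproof}

\begin{rem}
Each arithmetic ingredient is needed, even with one row.
\begin{itemize}
\item A fair six-sided die yields fair bits at rate $1$, not $\log_26$. The bound is (II) at the prime $2$, with $a\to\infty$.
\item Let $P=(x,1-x)$ with $x=(\sqrt5-1)/2$, and let $Q=(y,1-y)$ with $y\in\Z[x]\cap(0.4,0.6)$. Every functional outside the conjugate real place gives a ratio above $2/3$. Yet the rate tends to zero as the conjugate of $y$ grows.
\item Let $P=(1/6,5/6)$ and $Q=(4/9,5/9)$. All ratios from (I) and (II) are at least $\log_2(6/5)>0.26$. However, $5/9\equiv4\cdot(5/6)$ modulo $25R$, so (III) gives $\rho\le1/4$. Equality holds because $6^4\cdot5/9=5^4+3\cdot5^2+4\cdot5$ shows that $P^4\succeq Q$.
\end{itemize}
\end{rem}

\subsection{Generic sources}

Call $P$ \emph{generic} if no nonzero integer form vanishes at $x$. This holds as soon as $d-1$ entries of one row are algebraically independent, and hence for Lebesgue-almost every source. A source with two outcomes is either algebraic or generic.

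Let $g=\sum g_uX^u$ be a nonzero form with nonnegative coefficients. For $z\in(\CC\setminus\{0\})^d$ put $\varrho_g(z)=|g(z)|/g(|z_1|,\dots,|z_d|)$, and define
\[
\beta_1(g)=\inf\Bigl\{\frac{\log\varrho_g(z)}{\log\varrho_E(z)}:\ 0<\varrho_E(z)<1\Bigr\}.
\]

A second constant compares rare events. Given $\theta\in(0,\infty)^d$ and a subgroup $\Gamma\subset\Z^d$, push the distribution $g_u\theta^u/g(\theta)$ forward to $\Z^d/\Gamma$, and translate it so that $0$ is a most likely class. Call the result $\mathsf g$, and define $\mathsf e$ in the same way from $E$. Put $\mathsf s=\max(\mathsf g,\mathsf e)$. For $c\ne0$ let
\[
\mathsf r(c)=\sup\{\mathsf s(c_1)\cdots\mathsf s(c_k):\ k\ge2,\ c_l\ne0,\ c_1+\dots+c_k=c\}.
\]
With the infimum taken over $\theta$, $\Gamma$ and $c\ne0$, define
\[
\beta_2(g)=\lim_{\epsilon\downarrow0}\ \inf\Bigl\{\frac{\mathsf g(c)}{\mathsf e(c)}:\ \mathsf g(0),\mathsf e(0)>1-\epsilon,\ \ \mathsf r(c)<\epsilon\,\mathsf e(c)\Bigr\}.
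\]

\begin{thm}\label{thm:free}
Let $P$ be generic. Then $\rho(P,Q)=0$ unless $y_j=g_j(x)$ for forms $g_j\in\N[X]$ of a common degree $N$. In that case
\[
\frac1{\rho(P,Q)}=N-\min_j\min\{\beta_1(g_j),\beta_2(g_j)\}.
\]
\end{thm}

The theorem reduces to the following statement about coefficients.

\begin{lem}\label{lem:powers}
Let $a,b$ be positive integers, $f=g^a/E^b$ and $\beta=\min\{\beta_1(g),\beta_2(g)\}$. If $f$ is a polynomial with nonnegative coefficients, then $b/a\le\beta$. If $b/a<\beta$, then $f$ is a polynomial and $f^m\ge0$ for all large $m$.
\end{lem}
\begin{IEEEproof}
\emph{Necessity.} The triangle inequality for $f$ gives $\varrho_g^a\le\varrho_E^b$, so $b/a\le\beta_1$. Moreover, $\mathsf g^{*a}=\mathsf f*\mathsf e^{*b}$ for a probability distribution $\mathsf f$. Under the constraints defining $\beta_2$, we have $\mathsf f(0)\ge1-(a+b)\epsilon$. Evaluating at $c$ gives
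\[
a\,\mathsf g(c)+O(\mathsf r(c))\ge(1-O(\epsilon))\,b\,\mathsf e(c),
\]
with constants depending only on $g,a,b$. Hence $b/a\le\beta_2$.

\emph{Sufficiency.} Letting $z$ approach a general zero of $E$ shows that $\beta_1$ is at most the multiplicity of $E$ in $g$. Thus $f$ is a polynomial. Suppose that, for infinitely many $m$, some monomial $X^T$ has a negative coefficient in $f^m$. We pass to subsequences freely.

\emph{Step 1: tilting.} Given $\theta$, let $u_0$ maximize $\theta^u$ over the exponents of $g$, and let $i_0$ maximize $\theta_i$. Call the vectors $u-u_0$, with $g_u>0$, and $\be_i-\be_{i_0}$ \emph{steps}. Every step $u$ has $\theta^u\le1$. Expanding $E^{-b}$ in powers of the $X_i/X_{i_0}$ shows that each exponent of $f$ is $w_0+w$, where $w_0=au_0-b\be_{i_0}$ and $w$ is a sum of steps. Also, $f(\theta)/\theta^{w_0}$ lies between positive constants.

It follows that $\log(f(\theta)^m/\theta^T)$ is bounded below as a function of $\log\theta$. So its gradient has norm at most $1$ at some $\theta=\theta_m$, which we fix. We may assume that $u_0$ and $i_0$ do not depend on $m$. The signed measure
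\[
\mu(w)=f_{w_0+w}\theta^{w_0+w}/f(\theta)=O(\theta^w)
\]
has mass $1$. The point $T'=T-mw_0$ is within distance $1$ of the mean of $\mu^{*m}$, and $\mu^{*m}(T')<0$.

For each step $u$, we may assume that $m\theta^u$ either stays bounded or tends to infinity. In the second case call $u$ \emph{active}. Let $\Gamma\cong\Z^s$ be the group generated by the active steps. Outside $\Gamma$, the measure $\mu$ has total variation $O(1/m)$. Let $\nu$ be its restriction to $\Gamma$, normalized to mass $1$. Then $T'$ is within $O(1)$ of the mean of $\nu^{*m}$, and hence of $\Gamma$. We may thus assume that its class $c_*$ modulo $\Gamma$ is constant.

\emph{Step 2: a local limit theorem.} We claim that there are $A_m>0$ with
\begin{equation}\label{eq:llt}
\nu^{*(m-k)}(U)\sim A_m,\qquad\sup|\nu^{*(m-k)}|\le C2^kA_m.
\end{equation}
The first relation is for fixed $k$ and for $U\in\Gamma$ within $O(1)$ of $T'$. The second is for all $k\le m$. The case $s=0$ is trivial, so let $s\ge1$.

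Summing over the active steps, put
\[
\psi(\omega)=m\textstyle\sum_u\theta^u(1-\cos u\cdot\omega),\qquad q(\omega)=m\sum_u\theta^u(u\cdot\omega)^2,\qquad\omega\in[-\pi,\pi]^s.
\]
The least eigenvalue of $q$ tends to infinity. Since $b/a<\beta_1$, we have $\varrho_g^a/\varrho_E^b\le(\varrho_g\varrho_E)^{\epsilon}$ for some fixed $\epsilon>0$. A probability distribution $p$ satisfies $|\hat p(\omega)|^2\le1-2p(0)\sum_up(u)(1-\cos u\cdot\omega)$. Apply this to the steps of $g$ and of $E$, extending characters of $\Gamma$ to $\Z^d$. For some $\epsilon'>0$ we get
\begin{equation}\label{eq:decay}
|\hat\nu(\omega)|^m\le Ce^{-\epsilon'\psi(\omega)}.
\end{equation}

If $w$ in the support of $\nu$ is a sum of active steps $u$, then $\theta^w\le\theta^u$ for each of them. Otherwise $m\theta^w=O(1)$. Hence $m\sum_w|\nu(w)|(w\cdot\omega)^2\le Cq(\omega)$. Taylor's formula near $0$ gives
\[
m\log\hat\nu(\omega)=im\,\bar w\cdot\omega-\tfrac12q'(\omega)+O(|\omega|q(\omega)),
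\]
where $\bar w$ is the mean of $\nu$, and $q'$ is a quadratic form with $|q'|\le Cq$ pointwise. Comparing with \eqref{eq:decay} on a large fixed level set of $q$ shows that $q'\ge q/C$.

Put $A_m=(2\pi)^{-s/2}(\det q')^{-1/2}$. Choose linearly independent active steps $u_1,\dots,u_s$ maximizing $\prod_lm\theta^{u_l}$. By the Cauchy--Binet formula, this product is comparable to $\det q$. The map $\omega\mapsto(u_l\cdot\omega)_l$ preserves Haar measure on the torus, so $\int e^{-\epsilon'\psi/4}=O(A_m)$.

In the Fourier inversion formula with $k\le m/2$, the region $\psi>B$ therefore contributes $O(e^{-\epsilon'B/4}A_m)$. For fixed $B$, the region $\psi\le B$ shrinks to $0$, because the active steps generate $\Gamma$. There Taylor's formula gives the Gaussian integral. Letting $m$ and then $B$ tend to infinity proves the first relation in \eqref{eq:llt}. The second follows from the same integral bound if $k\le m/2$. If $k>m/2$, it follows from $|\hat\nu|^{m-k}\le C$ and $A_m\ge m^{-s/2}/C$.

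\emph{Step 3: rare classes.} Form $\mathsf g,\mathsf e,\mathsf s,\mathsf r$ from $\theta$ and $\Gamma$. For $c\ne0$, we have $\mathsf s(c)=O(1/m)$. As each exponent is a sum of steps, the total variation of $\mu$ on the class $c$ satisfies $|\mu|(c)=O(\mathsf s(c)+\mathsf r(c))$. Evaluating $\mathsf g^{*a}=\mu*\mathsf e^{*b}$ at $c$ then gives
\[
\mu(c)=a\,\mathsf g(c)-b\,\mathsf e(c)+o(\mathsf s(c))+O(\mathsf r(c)).
\]
Only finitely many classes meet the supports of $\mathsf s$ and $\mu$. We may assume that each nonzero one is either \emph{primitive}, meaning $\mathsf s(c)>0$ and $\mathsf r(c)=o(\mathsf s(c))$, or satisfies $\mathsf s(c)=O(\mathsf r(c))$.

For a primitive class, we may assume that either $\mathsf e(c)=o(\mathsf g(c))$ or $\mathsf r(c)=o(\mathsf e(c))$. In the second case, $\liminf\mathsf g(c)/\mathsf e(c)\ge\beta_2>b/a$. In both cases $\mu(c)$ is positive and comparable to $\mathsf s(c)$ and to $|\mu|(c)$.

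Every subset of $\N^k$ has finitely many minimal elements (Dickson's lemma). We may therefore assume that each $\mathsf r(c)$ is attained at a fixed decomposition $c=c_1+\dots+c_k$. If $c$ is not primitive, then $\mathsf s(c)=o(\mathsf s(c_l))$ for each $l$, so repeated decomposition of nonprimitive classes terminates. Put $\alpha_c=m|\mu|(c)=O(1)$. Each nonprimitive $c$ is then a sum of $k\ge2$ primitive classes $c_l$ with
\begin{equation}\label{eq:negl}
\alpha_c=O(m^{1-k}\alpha_{c_1}\cdots\alpha_{c_k})=o(\alpha_{c_1}\cdots\alpha_{c_k}).
\end{equation}

\emph{Step 4: the sign.} Expand $\mu^{*m}(T')$ according to the numbers $\boldsymbol k=(k_c)$ of summands in the nonzero classes meeting the support of $\mu$. These satisfy $\sum k_cc=c_*$, and this equation has solutions because $\mu^{*m}(T')\ne0$. Divide by $\mu(\Gamma)^mA_m$, noting that $\mu(\Gamma)=1+O(1/m)$. By \eqref{eq:llt}, a fixed $\boldsymbol k$ contributes
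\[
\frac{\prod_c(m\mu(c))^{k_c}+o(\alpha^{\boldsymbol k})}{\boldsymbol k!},
\]
and every contribution is bounded in absolute value by $C2^{|\boldsymbol k|}\alpha^{\boldsymbol k}/\boldsymbol k!$.

Among the finitely many minimal solutions, let $\boldsymbol k_*$ maximize $\alpha^{\boldsymbol k}$. We may assume that it is constant. Every solution satisfies $\alpha^{\boldsymbol k}\le C^{|\boldsymbol k|}\alpha^{\boldsymbol k_*}$, so after division by $\alpha^{\boldsymbol k_*}$ the contributions have a summable bound. By \eqref{eq:negl}, those that involve a nonprimitive class tend to zero. In particular, $\boldsymbol k_*$ involves only primitive classes. All contributions thus have nonnegative lower limits, and that of $\boldsymbol k_*$ is positive. By Fatou's lemma, $\mu^{*m}(T')>0$ for large $m$, a contradiction.
\end{IEEEproof}

\begin{rem}
Modulus conditions and saddle-point estimates were used by De Angelis \cite{DeAngelis} in one variable, and by Tan and To \cite{TanTo} in several, to characterize polynomials whose large powers have all coefficients strictly positive. Michelen and Sahasrabudhe \cite{MS} treated nonnegative coefficients in one variable. Handelman \cite{Handelman} determined when $E^nf\ge0$ for some $n$, and $\beta_2$ is close in spirit to his conditions on faces. Zero coefficients cannot be avoided here, since each $X_i^N$ occurs in only one $g_j$.
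\end{rem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:free}]
The first assertion follows from \eqref{eq:forms}. Since $P$ is generic, $\sum g_j=E^N$, and an integer form of given degree is determined by its value at $x$. Thus $P^n\succeq Q^m$ if and only if $E^{n-Nm}\prod_jg_j^{S_j}\in\N[X]$ for every type $S$ of length $m$. Integrality is automatic by Gauss's lemma.

Let $\beta\ge0$ be the minimum in the statement. Taking $S=m\be_j$ and using Lemma~\ref{lem:powers} gives $n/m\ge N-\beta$. Conversely, $n=Nm$ always works. If $0<b/a<\beta$, then after multiplying $a$ and $b$ by a large integer we have $g_j^a/E^b\in\N[X]$ for all $j$. Grouping equal factors in sets of $a$ shows that any $n\ge Nm-b(m/a-d')$ works. Let $m\to\infty$ and $b/a\to\beta$.
\end{IEEEproof}

\subsection{Vanishing relative error}

The arithmetic disappears if a small relative error is allowed. Let $\tilde\rho(P,Q)$ be the supremum of the limits of $m/n$, as $n\to\infty$, along sequences with the following property: $P^n$ has a coarsening, with the same outcomes as $Q^m$, whose probabilities divided by those of $Q^m$ tend to $1$ uniformly.

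\begin{thm}\label{thm:approx}
Let $P$ have distinct rows and arbitrary real probabilities. Let $\mathcal A$ consist of the $\alpha\in\R^\Theta$ that either are nonnegative with sum at least $1$, or have at most one positive coordinate and sum at most $1$. Then, omitting zero denominators,
\[
\tilde\rho(P,Q)=\inf_{\alpha\in\mathcal A}\frac{\log\sum_i\prod_{\sigma\in\Theta}x_{i,\sigma}^{\alpha_\sigma}}{\log\sum_j\prod_{\sigma\in\Theta}y_{j,\sigma}^{\alpha_\sigma}}.
\]
\end{thm}
\begin{IEEEproof}
These are the ratios of the functionals (I) and (II), with $\Sigma$ replaced by $\Theta$ and with $v\in\Theta$. The proof of Proposition~\ref{prop:mono} applies to them, and a vanishing relative error changes each of them by $o(1)$. This gives the upper bound.

Let $r>0$ be rational and below the infimum. Parts (i) and (ii) of Lemma~\ref{lem:types} used only these functionals and the distinctness of the rows. Define typical types and margins as in the proof of Theorem~\ref{thm:alg}, and distribute the items as follows.

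For each $\sigma$, give every bin that is not $\sigma$-typical $\lfloor\sigma(y)/\sigma(x^T)\rfloor$ items of the type from (ii). This takes an exponentially small fraction of each type. Share the remaining items of each $\sigma$-typical type among the $\sigma$-typical bins in proportion to $\sigma(y)$, up to rounding. Spread the remaining items of every other type evenly over the bins of the type from (i). Each item is used once. By (i), (ii) and \eqref{eq:typ}, every bin is filled with exponentially small relative error in every row.
\end{IEEEproof}

For one row, this is the formula of Yu and Tan \cite{YuTan}. For a pair, it involves the sums $\sum p_i^{\alpha_1}q_i^{\alpha_2}$. The line $\alpha_1+\alpha_2=1$ gives the Tsallis sums, which suffice for random channels \cite{MPST}. The rest of $\mathcal A$ accounts for the absence of randomization.

\section{Conclusions}\label{sec:concl}

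We determined the rate of exact conversion by partitions for strictly positive finite experiments whose source is algebraic or generic. This includes every source with two outcomes. In the algebraic case, the functionals (I)--(III) give all the constraints on the rate for an admissible target. With vanishing relative error, real power sums suffice for every source with distinct rows.

We have not determined the exact rate for sources with three or more outcomes that are neither algebraic nor generic. A solution would have to combine the arithmetic of Theorem~\ref{thm:alg} with the boundary effects in Theorem~\ref{thm:free}. Experiments with zero probabilities also remain to be treated.

\end{document}
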